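# Convex MINLP from inexact NLP values alone

Claude

*Autonomous unpublished manuscript*

**Abstract**

The cuts built from inexactly solved nonlinear programming (NLP) subproblems can be invalid or fail to separate. We study how many subproblems must be solved in convex mixed integer nonlinear programming (MINLP) if cuts are given up altogether. There are $n$ integer variables in $[-B,B]^n$, and the NLP solver is called only at integer assignments, where it finds the optimal value up to a known error $\eta$.

If all subproblems are feasible and $0<\tau\le1$, then $(C\log^3(2n)/\tau)^n\log(2B)$ calls yield a solution within $(1+\tau)\eta$ of the optimum, for an absolute constant $C$. For $\eta=0$ this improves the bound $2^{O(n^2\log n)}\log B$ for minimizing a convex function from its values at integer points. With an inexact solver for feasibility subproblems and one more logarithmic factor, we obtain an approximately feasible and optimal point, or a proof of infeasibility, without classifying any subproblem.

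Deterministic methods need $((2B+1)/(4\tau B+1))^n$ calls in the worst case when $\eta>0$, and $3^{n-1}\log_2(2B+1)$ calls even when $\eta=0$. Only subproblem solutions are counted.

**Keywords:** Mixed integer nonlinear programming, inexactness, convexity, oracle complexity, covering radius.

## 1 Introduction

Generalized Benders decomposition (GBD) [10] and outer approximation (OA) [8, 9] solve a convex MINLP by fixing the integer variables, solving the remaining NLP, and turning its solution into cuts. Their classical theory requires exact solutions and a constraint qualification.

Li and Vicente [15] asked what happens when the subproblems are solved inexactly. They incorporated the residuals of the optimality conditions into the cuts, and showed that OA and GBD then solve a perturbed problem. Their result needs bounds on the residuals for all pairs of discrete assignments, as well as an exact classification of the subproblems as feasible or infeasible. They point out that enforcing the bounds would defeat the purpose of inexactness, and they leave misclassification open. Tamm and Kronqvist [19] recently showed that OA cuts may need arbitrarily accurate NLP solutions in order to separate.

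These difficulties concern the cuts more than the optimal values. Suppose, for instance, that the Lagrangian is strongly convex in the continuous variables. A stationarity residual then affects the value only to second order. It affects the cut to first order, multiplied by the distance over which the continuous variables move between assignments. Without a constraint qualification, the value is still defined while multipliers may not exist. It is therefore natural to ask what can be done with inexact values alone.

With valid cuts, a number of subproblems proportional to $2^n n\log(2B)$ suffices, by the centerpoint method of Basu and Oertel [3]; see also [2]. Kerger et al. [13] extended such results to oracles with sufficiently small errors in values and gradients.

Less is known without cuts. Larson et al. [14] gave a finite method based on secants through integer points. Chirkov et al. [4] studied comparisons of exact values, for a class of functions that includes the convex ones. They proved a lower bound of order $3^n\log B$, and an upper bound that uses noninteger points. Veselov et al. [20] used only integer points and obtained $2^{O(n^2\log n)}\log B$ comparisons. This is the best bound known to us for convex functions evaluated at integer points, and it requires exact information. Baes et al. [1] allow inexact values and treat mainly one or two integer variables. Kerger [12] studies exact value oracles for the joint problem, with binary integer variables.

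We consider the formulation

$$
P\quad\left\{\begin{array}{ll}\min & f(x,y)\\ \text{s.t.} & g(x,y)\le0,\\ & x\in X\cap\mathbb Z^n,\ y\in Y.\end{array}\right.
$$

Here $X\subseteq[-B,B]^n$ and $Y$ are compact and convex, and $B$ is a positive integer. The functions $f,g_1,\dots,g_m$ are convex and continuous. We write $X_I=X\cap\mathbb Z^n$ and assume that $X_I$ and $Y$ are nonempty. The optimal value of $P$ is $f^*$. The two subproblems are

$$
\mathrm{NLP}(x):\ \min_{y\in Y}\{f(x,y): g(x,y)\le0\},
$$

$$
\mathrm{NLPF}_\ell(x):\ \min_{y\in Y}\ \max\{f(x,y)-\ell,\ g_1(x,y),\dots,g_m(x,y)\}.
$$

The second is the usual feasibility subproblem with a bound $\ell$ on the objective. An *$\eta$-solver* for a subproblem returns a feasible point whose value is within $\eta\ge0$ of the optimal one. It supplies no multipliers or derivatives.

Our main result, Theorem 2.1, is that $(C\log^3(2n)/\tau)^n\log(2B)$ inexact values suffice for an error of $(1+\tau)\eta$, for any $\tau\in(0,1]$. The bound involves no Lipschitz constant, no condition number, and no bound on the range of the objective. The error is not amplified by the dimension or by the number of iterations.

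Together with Theorem 3.1, this shows that for $\eta>0$ the worst-case number of subproblems needed by deterministic methods that use only values is

$$
\min\{B,1/\tau\}^n,\quad\text{up to a factor }(C\log^3(2n))^n\log(2B).
$$

In particular, an error of exactly $\eta$ requires complete enumeration. Any fixed larger multiple of $\eta$ requires a number of subproblems only logarithmic in $B$.

The overall scheme of either cutting or branching is Lenstra's [16], with branching on subspaces as in Dadush [5]. We use the theorem of Reis and Rothvoss [18] to bound the branching. Residue classes play a related role in [6], and exclusion by secants is the basis of [4, 14, 20]. The new step is Lemma 2.1, which obtains a volume reduction or a proof of near-optimality from inexact values at integer points.

We write $\log$ for the logarithm to base 2 and $C$ for absolute constants. Volumes and interiors are taken in the affine hull of the set under consideration. All computation other than the solution of subproblems is regarded as free.

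The paper is organized as follows. Section 2 gives the algorithm, its analysis, and the treatment of infeasible subproblems. Section 3 contains the lower bounds. Section 4 gives a single-exponential bound when the error is measured relative to the range of the objective. Section 5 lists what remains open.

## 2 Inexact decomposition without cuts

We work under the following assumption.

**Assumption 2.1** *The function $\varphi:\operatorname{conv}X_I\to\mathbb R$ is convex. Solving the subproblem at $x\in X_I$ produces a number $\tilde\varphi(x)$ with*
$$\varphi(x)\le\tilde\varphi(x)\le\varphi(x)+\eta,$$
*where $\eta\ge0$ is known.*

Partial minimization preserves convexity. Hence the assumption holds for an $\eta$-solver of $\mathrm{NLPF}_\ell$. It also holds for an $\eta$-solver of NLP when $\mathrm{NLP}(x)$ is feasible for every $x\in X_I$.

Let $\varphi^*=\min_{X_I}\varphi$, and let UBD be the smallest value $\tilde\varphi$ obtained so far. We call $z\in X_I$ *settled* if

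$$\mathrm{UBD}\le\varphi(z)+(1+\tau)\eta. \tag{1}$$

A settled assignment remains settled. The goal is to settle all of them.

### 2.1 Elimination of discrete assignments

Let $S\subseteq X_I$ lie in one parity class $v+2\mathbb Z^n$. Put

$$K=\operatorname{conv}S,\qquad d=\dim K\ge1,\qquad \Lambda=(v+2\mathbb Z^n)\cap\operatorname{aff}K.$$

The *covering radius* $\mu(S)$ is the least $\mu$ such that every translate of $\mu K$ in $\operatorname{aff}K$ meets $\Lambda$. Set

$$\sigma=\tau/5,\qquad \rho=\tau/50.$$

Throughout this subsection we assume $\mu(S)\le\rho$.

We first choose a center. By Fubini's theorem,

$$\int_K\operatorname{vol}(K\cap(2x-K))\,dx=2^{-d}(\operatorname{vol}K)^2.$$

Thus, for some $x^0\in K$, the symmetric set $D=(K-x^0)\cap(x^0-K)$ has volume at least $2^{-d}\operatorname{vol}K$. Since $\mu(S)\le1/2$, there is a point $c\in\Lambda\cap\frac12(x^0+K)$. The set $E=D/2$ satisfies

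$$E=-E,\qquad c+E\subseteq K,\qquad \operatorname{vol}E\ge4^{-d}\operatorname{vol}K. \tag{2}$$

For $s>0$, an *$s$-net* of a set $R\subseteq K$ is a maximal subset of $R$ in which no two points differ by an element of $sE$. Every point of $R$ differs from some point of the net by an element of $sE$. The translates of $\frac s2E$ by the points of the net are disjoint and lie in $K+\frac s2(K-c)$. By (2), an $s$-net therefore has at most

$$(1+2/s)^d\,4^d=(4+8/s)^d \tag{3}$$

points.

Define the smaller copy of $K$

$$Q=c+\tfrac15(K-c).$$

It is a compact subset of the interior of $K$. We solve the subproblems at three families of points.

*Points around $c$.* Let $F=(\Lambda-c)\cap\frac1{10}E$ and $E_0=\operatorname{conv}F$. Both sets are symmetric. Take a maximal subset $G\subseteq F$ in which no two points differ by an element of $\frac12E_0$.

Comparing volumes in the span of $E_0$ gives $|G|\le5^d$. Maximality gives $E_0\subseteq\operatorname{conv}G+\frac12E_0$, and comparing support functions yields $E_0\subseteq\operatorname{conv}(2G)$. We solve at the integer points $c+2G\subseteq Q$ and put

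$$t=\max_{x\in c+2G}\tilde\varphi(x).$$

By convexity,

$$\varphi(c+e)\le t\qquad\text{for all }e\in F. \tag{4}$$

*Midpoints.* Let $Z$ be a $\frac1{10}$-net of $S$. For each $z\in S$ choose $\hat z\in Z$ with $\hat z-z\in\frac1{10}E$. We solve at the points $(c+\hat z)/2$, $\hat z\in Z$. They are integer because $c$ and $\hat z$ have the same parity. By (3), there are at most $84^d$ of them.

*Points that improve the upper bound.* Take a $\rho$-net of $K$. For each point $p$ of this net, choose a point of $\Lambda$ in $p+\rho(K-c)$, which is possible since $\mu(S)\le\rho$. Let $W$ consist of the chosen points that lie in $K$. We solve at all points of $W$. By (3), $|W|\le(404/\tau)^d$.

We call these computations a *round*. All points used belong to $X_I$, and there are at most

$$5^d+84^d+(404/\tau)^d\le2(404/\tau)^d \tag{5}$$

of them. After updating UBD with all the values of the round, define

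$$S'=\left\{z\in S:\ 2\tilde\varphi\!\left(\frac{c+\hat z}2\right)-2\eta-t<\mathrm{UBD}\right\}. \tag{6}$$

**Lemma 2.1** *Let Assumption 2.1 hold, let $0<\tau\le1$, and suppose that $\mu(S)\le\rho$. After a round, all points of $S\setminus S'$ are settled. Moreover, either*

$$\operatorname{vol}_d(\operatorname{conv}S')\le(1-16^{-d})\operatorname{vol}_d K, \tag{7}$$

*or all points of $S$ are settled.*

**Proof.**

**Part I. Establishing that the points of $S\setminus S'$ are settled.**

For $z\in S$ we have $\hat z-z\in F$, and $(c+\hat z)/2$ is the midpoint of $z$ and $c+\hat z-z$. Convexity and (4) give

$$\varphi(z)\ \ge\ 2\varphi\!\left(\frac{c+\hat z}2\right)-\varphi(c+\hat z-z)\ \ge\ 2\tilde\varphi\!\left(\frac{c+\hat z}2\right)-2\eta-t.$$

If $z\notin S'$, the right hand side is at least UBD.

For the rest of the proof, let $T=\max_Q\varphi$. This number is used only in the analysis. Since $Q$ is a compact subset of the interior of $K$, the maximum is attained at a point $q$, and the restriction of $\varphi$ to $K$ has a subgradient $a$ at $q$. Also $t\le T+\eta$, since $c+2G\subseteq Q$.

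**Part II. Establishing (7) when $T\ge\mathrm{UBD}+3\eta$.**

Let $h=\max_{x\in K}a^\top(x-c)\ge0$, attained at $x^+$. The definition of $Q$ and (2) imply

$$a^\top(q-c)\le h/5,\qquad |a^\top e|\le h\quad\text{for all }e\in E.$$

Suppose that $z\in S$ satisfies $a^\top(z-c)\ge h/2$. Then $a^\top(\hat z-c)\ge h/2-h/10=2h/5$, and so

$$a^\top\!\left(\frac{c+\hat z}2-q\right)\ge0.$$

The subgradient inequality gives $\tilde\varphi((c+\hat z)/2)\ge T$. Consequently,

$$2\tilde\varphi\!\left(\frac{c+\hat z}2\right)-2\eta-t\ \ge\ T-3\eta\ \ge\ \mathrm{UBD},$$

and $z\notin S'$. It follows that $\operatorname{conv}S'$ is disjoint from the cap

$$\{x\in K:\ a^\top(x-c)\ge h/2\}.$$

This cap contains $\frac34x^++\frac14(c+E)$, whose volume is at least $16^{-d}\operatorname{vol}K$ by (2). This proves (7).

**Part III. Establishing that all of $S$ is settled when $T<\mathrm{UBD}+3\eta$.**

Fix $z\in S$. The $\rho$-net has a point in $(1-\sigma)z+\sigma c+\rho E$. The lattice point $w$ chosen for it satisfies

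$$w\in(1-\sigma)z+\sigma c+\rho E+\rho(K-c)\ \subseteq\ (1-\sigma)z+\sigma Q,$$

where we used $E\subseteq K-c$ and $2\rho=\sigma/5$. In particular $w\in K$, so $w\in W$. Therefore

$$\mathrm{UBD}\le\tilde\varphi(w)\le(1-\sigma)\varphi(z)+\sigma T+\eta\le(1-\sigma)\varphi(z)+\sigma\,\mathrm{UBD}+(1+3\sigma)\eta.$$

Since $\sigma\le1/5$, this yields

$$\mathrm{UBD}-\varphi(z)\le\frac{1+3\sigma}{1-\sigma}\,\eta\le(1+5\sigma)\eta=(1+\tau)\eta. \qquad\blacksquare$$

### 2.2 The algorithm

When the covering radius is large, we branch instead. We use the following result of Reis and Rothvoss [18].

*There is an absolute constant $C_0$ with the following property. Let $K\subset\mathbb R^d$ be a convex body with covering radius $\mu$ with respect to a full-rank lattice $\Gamma$. Then there is an orthogonal projection $\Pi$ onto a subspace of some dimension $r\ge1$ such that $\Pi\Gamma$ is a lattice and*

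$$\mu\le C_0\log^3(2d)\left(\frac{\det\Pi\Gamma}{\operatorname{vol}_r\Pi K}\right)^{1/r}. \tag{8}$$

**Lemma 2.2** *If $\mu(S)>\rho$, then for some $r\in\{1,\dots,d\}$ the set $S$ can be partitioned into at most $(51C_0\log^3(2n)/\tau)^r$ sets of affine dimension at most $d-r$.*

**Proof.** The counting argument is standard; see [5]. Translate so that $\Lambda$ is a lattice $\Gamma$, write $\mu=\mu(S)$, and take $\Pi$ from (8). Partition $S$ according to the value of $\Pi$. Each part has affine dimension at most $d-r$.

The translates of $\mu\Pi K$ by $\Pi\Gamma$ cover the subspace. Hence $\mu\Pi K$ contains a measurable fundamental domain of $\Pi\Gamma$. The translates of this domain by the points of $\Pi S$ are disjoint and lie in $(1+\mu)\Pi K$. Thus

$$|\Pi S|\le(1+\mu)^r\,\frac{\operatorname{vol}_r\Pi K}{\det\Pi\Gamma}\le\big((1+1/\mu)\,C_0\log^3(2d)\big)^r.$$

Finally, $1+1/\mu\le51/\tau$. $\blacksquare$

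**Algorithm 2.1 (Inexact decomposition without cuts)**

**Initialization.** Let $\tau\in(0,1]$ be given and set $\mathrm{UBD}=+\infty$. Let the list $\mathcal L$ consist of the nonempty sets $X_I\cap(v+2\mathbb Z^n)$, $v\in\{0,1\}^n$. Whenever a subproblem is solved, update UBD and the best point.

**REPEAT**

1. Remove a set $S$ from $\mathcal L$.
2. If $S$ is a single point, solve the subproblem at that point.
3. If $|S|>1$ and $\mu(S)>\rho$, add the parts given by Lemma 2.2 to $\mathcal L$.
4. If $|S|>1$ and $\mu(S)\le\rho$, perform a round. Add $S'$ to $\mathcal L$ if it is nonempty and satisfies (7).

**UNTIL** $\mathcal L$ is empty.

**Theorem 2.1** *Let Assumption 2.1 hold and let $0<\tau\le1$. Algorithm 2.1 terminates with*
$$\mathrm{UBD}\le\varphi^*+(1+\tau)\eta.$$
*It solves subproblems only at points of $X_I$, and their number is at most*

$$N(n,B,\tau)=\left(\frac{C\log^3(2n)}{\tau}\right)^{n}\log(2B),$$

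*where $C$ is an absolute constant.*

**Proof.** An assignment leaves the list for good only in Steps 2 and 4. In Step 2 it is settled by Assumption 2.1. In Step 4 it is settled by Lemma 2.1, including the case where (7) fails and the whole set is dropped. At termination, (1) thus holds for every $z\in X_I$.

It remains to count the subproblems. Put $L=1+n\ln(2B\sqrt n)$, and follow one set through consecutive rounds in which its dimension remains $d$.

The hull has diameter at most $2B\sqrt n$, so its initial volume is at most $(2B\sqrt n)^d$. Whenever a round is performed, the covering radius is at most 1. The volume is then at least the determinant of the lattice $\Lambda-\Lambda\subseteq\mathbb Z^n$, hence at least 1. By (7), the number of these rounds is at most

$$1+16^d\,d\ln(2B\sqrt n)\le16^dL.$$

By (5), they use at most $2L(6464/\tau)^d$ subproblems. Afterwards the set has been dropped, has lost dimension, or is split in Step 3. This also proves termination, by induction on $d$.

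Let $N_d$ be the largest number of subproblems spent on a set of dimension at most $d$ and its descendants. Put

$$A=\max\{6464,\ 51C_0\log^3(2n)\}/\tau.$$

Then $N_0=1$ and, by Lemma 2.2,

$$N_d\le2LA^d+\max_{1\le r\le d}A^rN_{d-r}.$$

Induction gives $N_d\le2(d+1)LA^d$. There are at most $2^n$ initial sets, so the total is at most $2^{n+1}(n+1)LA^n$. This is bounded by $N(n,B,\tau)$ for a suitable $C$. $\blacksquare$

Taking $\eta=0$ and $\tau=1$ gives the exact case.

**Corollary 2.1** *A convex function $\varphi:\operatorname{conv}X_I\to\mathbb R$ can be minimized exactly over $X_I$ with $(C\log^3(2n))^n\log(2B)$ exact evaluations, all at points of $X_I$.*

### 2.3 Feasible and infeasible subproblems

We now return to $P$. The second part of the next theorem never decides whether an individual $\mathrm{NLP}(x)$ is feasible.

**Theorem 2.2** *Let $P$ be as in the Introduction, let $0<\tau\le1$, and put $\varepsilon=(1+\tau)\eta$.*

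*(i) Suppose that $\mathrm{NLP}(x)$ is feasible for every $x\in X_I$. Then $N(n,B,\tau)$ calls to an $\eta$-solver of NLP produce a feasible point of $P$ with objective value at most $f^*+\varepsilon$.*

*(ii) Suppose that $\eta>0$ and that bounds $f_L\le f\le f_U$ on $X\times Y$ are known, with $f_U-f_L\ge\varepsilon$. Then*
$$N(n,B,\tau)\left(1+\left\lceil\log\frac{f_U-f_L}{\varepsilon}\right\rceil\right)$$
*calls to an $\eta$-solver of the problems $\mathrm{NLPF}_\ell$ either prove that $P$ is infeasible, or produce $(x,y)\in X_I\times Y$ with*
$$\max_i g_i(x,y)\le\varepsilon,\qquad f(x,y)\le f^*+2\varepsilon.$$
*Here $f^*=+\infty$ if $P$ is infeasible.*

**Proof.** Part (i) is Theorem 2.1 applied to the value function of NLP.

For (ii), apply Algorithm 2.1 to the value function of $\mathrm{NLPF}_\ell$. If it ends with $\mathrm{UBD}>\varepsilon$, the minimum of that function over $X_I$ is positive, so $f^*>\ell$. Otherwise its best point satisfies $f\le\ell+\varepsilon$ and $\max_i g_i\le\varepsilon$.

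Start with $\ell=f_U$. The first outcome proves infeasibility. After the second outcome, bisect $[f_L,f_U]$. This maintains an interval $[\ell^-,\ell^+]$ with $\ell^-\le f^*$, together with a point satisfying $f\le\ell^++\varepsilon$ and $\max_i g_i\le\varepsilon$. Stop when $\ell^+-\ell^-\le\varepsilon$. $\blacksquare$

## 3 Lower bounds

In this section a *method* is deterministic, learns about $\varphi$ only as in Assumption 2.1, and returns one of the solutions produced by the solver. Its error is thus at least $\mathrm{UBD}-\varphi^*$. The functions constructed below are polyhedral, so each is the value function of a problem $P$ with linear data, namely $\min\{y:y\ge\varphi(x)\}$.

### 3.1 Dependence on the accuracy

**Theorem 3.1** *Let $X=[-B,B]^n$, $\eta>0$, and $0\le\tau\le1$. A method that guarantees $\mathrm{UBD}\le\varphi^*+(1+\tau)\eta$ solves at least*

$$\left(\frac{2B+1}{4\tau B+1}\right)^n$$

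*subproblems in the worst case. This remains true if every value comes with a vector within $\ell_1$-distance $2\eta/B$ of a subgradient.*

**Proof.** Answer every call with the value 0 and the zero vector. Each queried point is within $\ell_\infty$-distance $2\tau B$ of at most $(4\tau B+1)^n$ integer points. If the method stops after fewer calls than stated, some $z\in X_I$ is at distance at least $\lfloor2\tau B\rfloor+1$ from all queried points.

Choose $\tau'\in(\tau,3]$ close enough to $\tau$ that $2\tau'B/(1+\tau')<\lfloor2\tau B\rfloor+1$. Define

$$\varphi(x)=(1+\tau')\,\eta\left(\frac{\|x-z\|_\infty}{2B}-1\right).$$

Then $-\eta\le\varphi\le0$ at all queried points. As a function on $\mathbb R^n$, $\varphi$ has subgradients of $\ell_1$-norm at most $2\eta/B$. All answers were therefore admissible. However, $\mathrm{UBD}-\varphi^*=(1+\tau')\eta$. $\blacksquare$

**Remark 3.1** When all subproblems are feasible, the perturbed problem of [15] is the minimization of $\tilde\varphi$ over $X_I$. Solving it gives an error of at most $\eta$. By Theorem 3.1 with $\tau=0$, this requires all $(2B+1)^n$ subproblems in the worst case, even with approximate slopes. Some condition on the cuts, such as the one imposed in [15], is thus necessary to solve the perturbed problem without enumeration. Theorem 2.1 shows that no such condition is needed if a slightly larger error is accepted.

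### 3.2 Dependence on the dimension

Chirkov et al. [4] proved a lower bound of order $3^n\log B$ for comparison oracles. The next result gives this bound for convex functions whose numerical values are revealed.

**Theorem 3.2** *Let $X=[-1,1]^{n-1}\times[-B,B]$ and $\eta=0$. A method that finds an exact minimizer solves at least $3^{n-1}\log(2B+1)$ subproblems in the worst case. For any fixed $\theta>0$, this remains true if every value comes with a vector within distance $\theta$ of a subgradient.*

**Proof.** For every $x\in X_I$ and $R\subseteq X_I$ with $x\notin\operatorname{conv}R$, fix an affine function $l_{x,R}$ that equals 1 at $x$ and is nonpositive on $R$. Let $M\ge2$ be an upper bound on $X_I$ for these finitely many functions.

**Part I. The answers.**

Write points as $(u,s)$ with $u\in\{-1,0,1\}^{n-1}$. Each $u$ defines a line of $b=2B+1$ points. Number the lines by nondecreasing number of nonzero entries of $u$. Reserve the ranks $(i-1)b+1,\dots,ib$ for line $i$.

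The unranked points of each line always form an interval. When an unranked point is queried, rank it together with the unranked points on its shorter side. Do so from the outside inwards, always using the largest unused rank of the line. Answer a query at $x$ with $M^{\operatorname{rank}(x)}$.

A query reduces an interval of $j$ points to one of at least $\lfloor j/2\rfloor$ points. If the method stops after fewer than $3^{n-1}\log b$ calls, some point $z$ is therefore unranked. Complete the ranking of each line from the outside inwards, ending with $z$ on its line. Then change the rank of $z$ to 0.

**Part II. A convex function consistent with the answers.**

Let $R(x)$ be the set of points of smaller rank than $x$. We claim that $x=(u,s)\notin\operatorname{conv}R(x)$ for every $x\ne z$.

The functional $(u',s')\mapsto u^\top u'$ is maximized over $X$ at $x$. A convex combination representing $x$ can thus use only points for which $u'$ agrees with $u$ on the support of $u$. By the order of the lines, such a point of $R(x)$ either lies on the line of $x$ or equals $z$. If $z$ lies on another line, it is the only available point with $u'\ne u$, so its weight is zero. The points of $R(x)$ on the line of $x$ all lie on one side of $x$. This proves the claim.

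Define

$$\varphi=\max\Big\{0,\ \max_{x\ne z}M^{\operatorname{rank}(x)}\,l_{x,R(x)}\Big\}.$$

At a point of rank $j\ge1$, its own term equals $M^j$, the terms of smaller rank are at most $M^j$, and the terms of larger rank are nonpositive. Hence $\varphi$ agrees with all the answers. These answers are positive, whereas $\varphi(z)=0$, so the method fails.

Only finitely many functions arise in this construction. Multiplying them and the answers by a common small positive constant makes all subgradients smaller than $\theta$ in norm. The zero vector is then always an admissible slope. $\blacksquare$

**Remark 3.2** With exact subgradients, $O(2^nn\log(2B))$ subproblems suffice [3]. For exact minimization, an arbitrarily small tolerance on the slopes therefore increases the worst-case number of subproblems by a factor exponential in $n$.

## 4 Accuracy relative to the range of the objective

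The factor $\log^3(2n)$ in Theorem 2.1 comes from branching. It can be avoided when an error proportional to the range of $\varphi$ is acceptable, and the assignments can then be chosen in advance. For a box, a grid would do. The next theorem holds for every convex $X$, however thin.

We use the integer centerpoint theorem [3], a consequence of Doignon's theorem [7]: *if $S$ is a nonempty finite subset of a translate $\Lambda$ of a lattice in $\mathbb R^n$, there is $c\in\Lambda$ such that every closed halfspace containing $c$ contains at least $2^{-n}|S|$ points of $S$.*

**Theorem 4.1** *For every integer $k\ge2$ there is a set $W\subseteq X_I$, depending only on $X$ and $k$, with*
$$|W|\le(10k^2)^n(1+\ln|X_I|),$$
*such that under Assumption 2.1*
$$\min_W\tilde\varphi\le\varphi^*+\eta+\frac1k\Big(\max_{X_I}\varphi-\varphi^*\Big).$$

**Proof.** Say that an integer point $w$ *serves* $z\in X_I$ if $w\in(1-\frac1k)z+\frac1k\operatorname{conv}X_I$. By convexity, it is enough that every $z$ be served by a point of $W$.

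Let $S\subseteq X_I$ be nonempty and contained in one class modulo $k\mathbb Z^n$. We show that one point serves at least $(8k+4)^{-n}|S|$ points of $S$. Repeating this on the unserved points of each of the $k^n$ classes gives the stated bound.

Let $c$ be a centerpoint of $S$ in that class. It lies in $\operatorname{conv}S$. Let $K$ be the face of $\operatorname{conv}S$ that has $c$ in its relative interior, and let $d=\dim K$.

Every closed halfspace containing $c$ contains at least $2^{-n}|S|$ points of $S\cap K$. To see this, move its boundary to $c$ and add to its normal a large multiple of a vector exposing $K$. This excludes the points of $S\setminus K$ without adding any point of $K$. If $d=0$, it follows that $|S|\le2^n$, and $c$ serves itself.

For $d\ge1$, take $E$, $\xi$, and $J$ from Lemma A.1, applied to $K-c$. The set

$$S^+=\{z\in S\cap K:\ \xi^\top(z-c)\ge0\}$$

has at least $2^{-n}|S|$ points. Choose a maximal subset $Z\subseteq S^+$ in which no two points differ by an element of $E/k$, and put $\lambda=1+1/(2k)$.

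The sets $z-c+E/(2k)$, $z\in Z$, are disjoint and lie in $\lambda(K-c)$. By the symmetry of $E$ and Jensen's inequality, the integral of $e^{\xi^\top x/\lambda}$ over each of them is at least $(2k)^{-d}\operatorname{vol}E$. Its integral over $\lambda(K-c)$ equals $\lambda^dJ$. Lemma A.1 now gives $|Z|\le(4k+2)^d$.

Hence some $\hat z\in Z$ satisfies $\hat z-z\in E/k$ for at least $(8k+4)^{-n}|S|$ points $z\in S$. The point $w=\hat z+(c-\hat z)/k$ is integer. For each of these $z$,

$$w=\left(1-\frac1k\right)z+\frac1k\big(c+(k-1)(\hat z-z)\big),$$

and $c+(k-1)(\hat z-z)\in c+E\subseteq K$. Thus $w$ serves them all. $\blacksquare$

For fixed $k$ the bound is $2^{O(n)}\log(2B)$. Exponential growth is necessary already for $X=[0,1]^n$, since a convex function can equal 0 at any one vertex and 1 at all the others.

## 5 Conclusions and final remarks

A convex MINLP with feasible subproblems can be solved to nearly the accuracy of its NLP solver without multipliers, cuts, or constraint qualifications. For a fixed number of integer variables, the number of subproblems is logarithmic in their range, and its order $\tau^{-n}$ cannot be improved when $B\ge1/\tau$. Infeasible subproblems can be handled without classifying them, if a feasibility tolerance is allowed.

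The dependence on $n$ is not completely determined. For exact values, our lower bound grows as $3^n$ and our upper bound as $(C\log^3(2n))^n$. We obtained a single-exponential bound only for the weaker guarantee of Section 4. We have also not determined the exact joint dependence on $\tau$ and $\log B$.

Finally, Algorithm 2.1 uses integer hulls, volumes, and covering radii. We make no claim about the cost of computing them or about its practical performance.

## A Appendix

### A.1 A volume inequality

The following is a weighted form of an inequality of Milman and Pajor [17]. Entropy proofs of this kind appear in [11].

**Lemma A.1** *Let $K\subset\mathbb R^d$ be a convex body with $0$ in its interior, and let $E=K\cap(-K)$. There is $\xi\in\mathbb R^d$ such that*
$$J=\int_Ke^{\xi^\top x}\,dx\le2^d\operatorname{vol}E.$$

**Proof.** The integral is a coercive function of $\xi$, so it has a minimizer. For this $\xi$, the probability density $p(x)=e^{\xi^\top x}/J$ on $K$ has mean zero. The midpoint of two independent samples from $p$ has density

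$$q(x)=2^d\int p(x+u)\,p(x-u)\,du.$$

This density is supported on $K$, has mean zero, and is log-concave by Prékopa's theorem. Moreover, $q(0)=2^d\operatorname{vol}E/J^2$. Jensen's inequality and the nonnegativity of relative entropy give

$$\ln q(0)\ \ge\ \int q\ln q\ \ge\ \int q\ln p\ =\ -\ln J,$$

which is the claimed inequality. $\blacksquare$
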